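# An Additive Approximation Scheme for the Single Product Capacitated Lot Size Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bitran and Matsuo approximated the single product capacitated lot size problem by producing only in multiples of a constant $K$. Their additive error bound does not involve the set-up costs. We show that, for integer quantities, this bound can be multiplied by any $\varepsilon>0$. The time is polynomial in $1/\varepsilon$, $\log K$, the horizon, the number of machines, and the capacity measured in multiples of $K$.

A stronger guarantee holds when the inventory costs are piecewise concave with listed breakpoints. Suppose that, between consecutive multiples of $K$, each production cost is given as a concave function plus a non-decreasing function. The error is then at most $\varepsilon$ times the sum, over the periods, of the largest rise of the non-decreasing part. Set-up costs, inventory costs and the concave parts do not enter the bound. The multiples of $K$ may be replaced by any breakpoints with polynomially many sums.

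For linear holding costs, non-decreasing production costs and unlimited storage, we attain $\varepsilon$ times the Bitran–Matsuo bound in time quadratic in the horizon, up to logarithmic factors.

**Key words:** Lot size problem, additive approximation scheme, worst case analysis, piecewise concave costs, sequence-dependent set-up costs.

## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\text{(P)}\qquad v_P=\text{Min}\ &\sum_{t=1}^T[h_t(I_t)+p_t(X_t)]+f(X_1,\dots,X_T)\\
\text{s.t.}\ \ &I_{t-1}+X_t-I_t=d_t, && t=1,\dots,T,\\
&0\le X_t\le C_t,\quad X_t\text{ integer}, && t=1,\dots,T,\\
&\ell_t\le I_t\le u_t, && t=1,\dots,T,\\
&I_0=0,
\end{aligned}
$$

where:

- $X_t$, $I_t$, $d_t$ and $C_t$ are the production, closing inventory, demand and capacity of period $t$;
- $\ell_t$ and $u_t$ are inventory limits, possibly infinite;
- $p_t$ is the production cost and $h_t$ is the holding or shortage cost;
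- $f$ is the cost of setting up $n$ machines, described in section 2.

We write $v(X)$ for the cost of a plan and $y_t=X_1+\dots+X_t$ for its *level* in period $t$.

Bitran and Matsuo [1] take $C_t=m_tK$, with $m=\max_t m_t$, and a form of $f$ that they call (F4). Their $p_t$ is non-decreasing, and their $h_t$ is non-increasing below zero and non-decreasing above zero. We call this *the setting of* [1]. Let $H_t$ and $P_t$ be the largest variations of $h_t$ and $p_t$ over the permitted part of an interval $[jK,(j+1)K]$. Their formulation (RPP) allows only multiples of $K$ to be produced and is solved with $O(m^2n^2T^2)$ calculations. Their Proposition 4.1 states that

$$v(X^*_{RPP})-v_P\le\sum_{t=1}^T(H_t+P_t).\tag{1.1}$$

The attraction of (1.1) is that it does not deteriorate as the set-up costs grow. The later approximation schemes, whose error is $\varepsilon v_P$, lack this property. We keep the property and extend it to all piecewise concave costs of the kind specified below.

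### Approximation Problems

We use two restrictions of (P). In (GRD), the level $y_t$ must lie in a grid $\mathcal G_t$ determined by the breakpoints of the costs. In (SEL), further levels are selected period by period from the costs computed so far. Both are analyzed under the following assumptions.

**(A1)** A set $\mathcal B_t\subseteq[0,C_t]$ of production breakpoints is listed for each $t$. It contains $0$, $C_t$ and the production limits of every machine state. A *cell* is a closed interval between consecutive points of $\mathcal B_t$. On each cell, $p_t$ is given as $a+b$, with $a$ concave and $b$ non-decreasing.

**(A2)** Each $h_t$ is concave on each closed interval between listed breakpoints. It need not be monotone.

The *rise* of a cell is the increase of $b$ across it. Let $\Delta_t$ be the largest rise in period $t$, and let

$$\Lambda=\sum_{t=1}^T\Delta_t .$$

In the setting of [1] we take the multiples of $K$ as breakpoints. The choice $a=0$ gives $\Delta_t=P_t$. If $p_t$ is concave on every cell, the choice $b=0$ gives $\Delta_t=0$.

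For $0<\varepsilon\le1$ we prove the following.

1. Under (A1) and (A2), a feasible plan with
$$v(X)-v_P\le\varepsilon\Lambda\tag{1.2}$$
can be found in time polynomial in $n$, $T$, $1/\varepsilon$, $\log\sum_t C_t$ and the size $N$ of the grid. For multiples of $K$, the size $N$ is polynomial in $m$, $T$ and the number of inventory breakpoints. This is the main result (Proposition 5.1).
2. In the setting of [1], without (A2), error $\varepsilon\sum_t(H_t+P_t)$ is attained in time polynomial in $m,n,T,1/\varepsilon$ and $\log K$ (Corollary 5.1).
3. In the setting of [1] with linear holding costs and $u_t=\infty$, that error is attained with $\tilde O(m^2n^3T^2/\varepsilon^2)$ calculations (Proposition 5.2). Here $\tilde O$ hides powers of $\log(mnTK/\varepsilon)$.

Section 2 reviews earlier work. Section 3 relates (GRD) to (P) and proves a one-sided tangent inequality, which is the main new tool. Section 4 bounds the error of (SEL) and shows that three natural strengthenings of (1.2) are NP-hard. Section 5 contains the algorithms.

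Throughout, (P) is feasible, $n\ge1$, $T\ge2$, and $M=\sum_tC_t\ge2$. All quantities and breakpoints are integers, and a function on the integers is concave if its linear interpolation is. An arithmetic operation, a rounding, a comparison, or an evaluation of a given function counts as one calculation.

Production is continuous in [1]. Our results apply to that version whenever the costs are concave between consecutive integers, since it then has an integer optimum. After a change of unit, this covers lower semicontinuous piecewise linear costs with rational data. The unit affects the running times only logarithmically.

## 2. Brief Review of the Literature

We first describe the set-up costs and then group earlier results by the guarantee they provide.

**(i) Set-up Costs**

Let $w_t\in\{0,\dots,n\}$ be the machine state in period $t$, with $w_0$ given. State $w$ permits production in an interval $\mathcal X_t(w)\subseteq[0,C_t]$. We take

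$$f(X)=\min\Big\{\sum_{t=1}^Te_t(w_{t-1},w_t):\ X_t\in\mathcal X_t(w_t)\text{ for all }t\Big\},$$

where the $e_t$ are arbitrary. From now on a plan includes its machine states.

In the form (F4) of [1], $w$ counts the machines that are on, and $\mathcal X_t(w)$ runs from $0$ to a multiple of $K$. The function $e_t$ collects the costs of keeping machines on and of changing their number. Ordinary set-up and start-up costs correspond to $n=1$.

**(ii) Exact Algorithms**

Problem (P) is NP-hard [6], although it can be solved in pseudopolynomial time; see, for example, [13]. Florian and Klein [5] solved the constant capacity case with concave costs in $O(T^4)$ time. Van Hoesel and Wagelmans [15] obtained $O(T^3)$ for linear holding costs.

Swoveland [14] extended the underlying extreme point property to piecewise concave costs. Koca et al. [10] gave a polynomial algorithm for a fixed number of common breakpoints, which Papadopoulos [12] accelerated. Kırca [9] used grids of cumulative production, and Mehiri et al. [11] traced polynomial solvability to a small set of breakpoint sums.

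These polynomial results concern the case $\Lambda=0$. Our grid and Proposition 3.1 are adaptations of their ideas.

**(iii) Relative Error Bounds**

Fully polynomial approximation schemes were given by van Hoesel and Wagelmans [16] and, for general monotone costs, by Chubanov et al. [4]. Halman et al. [8] developed a general framework for monotone or convex dynamic programs. The rounding of monotone functions to step functions, which we also use, is standard in this literature.

To obtain (1.2) from such a scheme one would need relative accuracy $\varepsilon\Lambda/v_P$, which can be exponentially small. In the other direction, (1.2) yields a relative scheme (Corollary 5.3).

**(iv) Additive Error Bounds**

The closest result is (1.1). Additive approximation schemes have been studied for other problems, such as load balancing [2]. We know of no earlier lot size algorithm with guarantee (1.2).

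The working paper [1] allows finite $u_t$ in (1.1), but the bound can then fail. Take $K=T=m_t=u_t=2$, $\ell_t=0$ and $d=(1,2)$, and let the only cost be a unit set-up cost in period 2. The plan $(3,0)$ costs nothing, whereas (RPP) must use $(2,2)$. Proposition 5.1 and Corollary 5.1 allow arbitrary inventory limits.

**Table 2.1: Assumptions, Errors and Orders of Calculations**

| Source | Main assumptions | Error | Calculations |
|---|---|---|---|
| [1] | setting of [1] | $\sum(H_t+P_t)$ | $O(m^2n^2T^2)$ |
| [10], [11], [12], [14] | piecewise concave costs, few breakpoint sums | $0$ | polynomial |
| [4], [16] | monotone costs | $\varepsilon v_P$ | fully polynomial |
| Proposition 5.1 | (A1), (A2) | $\varepsilon\sum\Delta_t$ | $O(n^2N^2T^3\varepsilon^{-3}\log^3M)$ |
| Corollary 5.1 | setting of [1] | $\varepsilon\sum(H_t+P_t)$ | polynomial in $m,n,T,1/\varepsilon,\log K$ |
| Proposition 5.2 | setting of [1], linear $h_t$, $u_t=\infty$ | $\varepsilon\sum(H_t+P_t)$ | $\tilde O(m^2n^3T^2/\varepsilon^2)$ |

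## 3. Relation Between (GRD) and (P)

Assume (A1) and (A2), and let $D_t=d_1+\dots+d_t$. Put $g_t(y)=h_t(y-D_t)$ if $0\le y\le M$ and $\ell_t\le y-D_t\le u_t$, and put $g_t(y)=\infty$ otherwise. Let $\mathcal I$ consist of $0$, $M$, and the breakpoints and domain endpoints of all the $g_t$.

With sums and differences of sets taken elementwise, define

$$A=\mathcal B_1+\dots+\mathcal B_T,\qquad \mathcal G_T=\mathcal I+A,\qquad \mathcal G_{t-1}=\mathcal G_t-\mathcal B_t,\qquad N=|\mathcal G_0|.$$

Since $0\in\mathcal B_t$, we have $\mathcal I\subseteq\mathcal G_T\subseteq\dots\subseteq\mathcal G_0=\mathcal I+A-A$. Hence $N\le|\mathcal I|\,|A|^2$ in general. For multiples of $K$,

$$N\le(2mT+1)|\mathcal I|.$$

If the production breakpoints take only $k$ distinct positive values, then $N\le(2T+1)^k|\mathcal I|$.

A *$t$-interval* is a closed interval between consecutive points of $\mathcal G_t$. If $g_t$ is finite at an interior point of a $t$-interval, then it is finite and concave on the whole interval.

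A *grid plan* is a feasible plan with $y_\tau\in\mathcal G_\tau$ in each of its periods. Problem (GRD) asks for the cheapest grid plan for the whole horizon.

**Proposition 3.1:** Let $[\alpha,\beta]$ be a $t$-interval. Suppose that a feasible plan for periods $1,\dots,t$ has cost $c$ and ends in state $w$ at a level $y_t\in[\alpha,\beta]$. Then there is a probability distribution on grid plans for these periods, each ending in state $w$ at $\alpha$ or $\beta$, whose mean final level is $y_t$ and whose mean cost is at most $c+\Lambda$.

**Proof:** Keep the machine states fixed. Consider the real vectors $(z_0,\dots,z_t)$ with $z_0=0$ that satisfy the following constraints.

- If $X_\tau\in\mathcal B_\tau$, then $z_\tau-z_{\tau-1}=X_\tau$. Otherwise $z_\tau-z_{\tau-1}$ lies in the cell containing $X_\tau$.
- For $0<\tau<t$, the level $z_\tau$ lies in a fixed interval that contains $y_\tau$, has endpoints in $\mathcal I$, and on which $g_\tau$ is finite and concave.
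- If $y_t\in\{\alpha,\beta\}$, then $z_t=y_t$. Otherwise $z_t\in[\alpha,\beta]$.

These vectors form a polytope containing the given plan, and its integer points are feasible plans.

At a vertex, every index $\tau$ is joined by a possibly empty run of tight production constraints to an index $s$ whose level constraint is tight. Here $s=0$ is allowed. Indeed, if there were no such $s$, the maximal run containing $\tau$ could be shifted in both directions.

If $s<\tau$, then $z_s\in\mathcal I$, and so $z_\tau\in\mathcal I+A\subseteq\mathcal G_\tau$. If $s\ge\tau$, then
$$z_\tau\in\mathcal G_s-\mathcal B_s-\dots-\mathcal B_{\tau+1}=\mathcal G_\tau .$$
Every vertex is therefore a grid plan ending at $\alpha$ or $\beta$.

Write the given plan as a convex combination of vertices. By Jensen's inequality, the mean of each concave cost term is at most its value in the given plan. The non-decreasing term of period $\tau$ increases by at most $\Delta_\tau$. ∎

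**Corollary 3.1:** $v_P\le v_{GRD}\le v_P+\Lambda$.

To improve on this we need to understand the levels between grid points. Let $V_t(y,w)$ be the least cost of periods $t+1,\dots,T$ starting from level $y$ and state $w$. Thus $V_T=0$ and

$$V_{t-1}(y,w)=\min_{w',\ x\in\mathcal X_t(w')}\{e_t(w,w')+p_t(x)+g_t(y+x)+V_t(y+x,w')\}.\tag{3.1}$$

Inside a $t$-interval, $V_t$ need not be monotone or concave, and its range need not be bounded in terms of $\Lambda$. Nevertheless, through each point of its graph passes a line that bounds it exactly on the right and approximately on the left. Put $\Lambda_t=\sum_{\tau>t}\Delta_\tau$.

**Proposition 3.2:** Let $[\alpha,\beta]$ be a $t$-interval, let $\alpha<y<\beta$, and suppose $V_t(y,w)<\infty$. Then there is a real number $\sigma$ such that

$$V_t(z,w)\le V_t(y,w)+\sigma(z-y)+\Lambda_t\,\mathbf 1\{z<y\}\qquad\text{for all integers }z\in[\alpha,\beta].\tag{3.2}$$

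**Proof:** For $t=T$ take $\sigma=0$. Assume the statement for $t$. Let $y$ be interior to the $(t-1)$-interval $[\alpha,\beta]$, with $V_{t-1}(y,w)<\infty$. Let $(x,w')$ attain (3.1), and put $y'=y+x$ and $W=g_t+V_t(\cdot,w')$.

Let $[x^-,x^+]$ be $\{x\}$ if $x\in\mathcal B_t$, and the cell containing $x$ otherwise. This interval lies in $\mathcal X_t(w')$. Let $[y^-,y^+]$ be $\{y'\}$ if $y'\in\mathcal G_t$, and the $t$-interval containing $y'$ otherwise. There are numbers $\sigma_1,\sigma_2$ such that

$$
\begin{aligned}
p_t(x-r_1)&\le p_t(x)+\sigma_1r_1+\Delta_t\mathbf 1\{r_1<0\}&&\text{if }x-r_1\in[x^-,x^+],\\
W(y'+r_2)&\le W(y')+\sigma_2r_2+\Lambda_t\mathbf 1\{r_2<0\}&&\text{if }y'+r_2\in[y^-,y^+].
\end{aligned}
$$

The first inequality follows from a supergradient of $a$ and the monotonicity of $b$. The second follows from a supergradient of $g_t$ and the induction hypothesis. Each is trivial when its interval is a single point.

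Denote the permitted range of $r_i$ by $[r_i^-,r_i^+]$; it contains $0$. Producing $x-r_1$ from level $y+r_1+r_2$ leads to level $y'+r_2$. Hence

$$V_{t-1}(y+r_1+r_2,w)\le V_{t-1}(y,w)+\sigma_1r_1+\sigma_2r_2+\Lambda_{t-1}\mathbf 1\{\min(r_1,r_2)<0\}.\tag{3.3}$$

The four numbers $y+r_1^\pm+r_2^\pm$ are the four numbers $y^\pm-x^\pm$. They belong to $\mathcal G_t-\mathcal B_t=\mathcal G_{t-1}$, so none lies strictly between $\alpha$ and $\beta$. In particular,

$$y+r_1^-+r_2^-\le\alpha,\qquad y+r_1^++r_2^+\ge\beta .$$

Thus every integer $z\in[\alpha,\beta]$ can be written as $y+r_1+r_2$ with permitted integers $r_1,r_2$ that are both non-negative if $z\ge y$ and both non-positive if $z<y$.

The rest of the argument is symmetric in the two indices, so assume $\sigma_1\le\sigma_2$. Two cases remain.

*Case 1: $y+r_1^++r_2^-\ge\beta$.* Then $r_1^+\ge\beta-y$. Take $\sigma=\sigma_1$. For $z\ge y$, use $(r_1,r_2)=(z-y,0)$ in (3.3). For $z<y$, use a non-positive pair and note that $\sigma_2r_2\le\sigma_1r_2$.

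*Case 2: $y+r_1^++r_2^-\le\alpha$.* Then $r_2^-\le\alpha-y$. Take $\sigma=\sigma_2$. For $z<y$, use $(r_1,r_2)=(0,z-y)$. For $z\ge y$, use a non-negative pair and note that $\sigma_1r_1\le\sigma_2r_1$.

In both cases (3.2) holds for $t-1$. ∎

## 4. Error Bounds for Approximations to Problem (P)

Replacing $K$ by $K/k$ in (RPP) does not reduce the worst case error. Let $K>kT$ be a multiple of $k$, and take $C_t=K$, $d_t=K-1$, $\ell_t=0$ and $u_t=\infty$. Let the only cost be $p_t(x)=\mathbf 1\{x=K\}$, so that $v_P=0$. A plan in multiples of $K/k$ must produce $K$ in every period, because $TK-K/k<T(K-1)$. Its error is $T=\sum_tP_t$.

We therefore let the costs determine which levels are added to the grid. Assume (A1), (A2) and $\Lambda>0$, and fix $\delta>0$. Start with $S_0(w)=\{0\}$, $F_0(0,w_0)=0$, and $F_0(0,w)=\infty$ for $w\ne w_0$. For $t\ge1$ and every integer $y$, define

$$F_t(y,w)=g_t(y)+\min\{F_{t-1}(y',w')+e_t(w',w)+p_t(y-y')\},\tag{4.1}$$

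where the minimum is over all $w'$ and $y'\in S_{t-1}(w')$ with $y-y'\in\mathcal X_t(w)$.

The set $S_t(w)$ consists of $\mathcal G_t$ and the levels selected as follows. The rule is applied to every $t$-interval $[\alpha,\beta]$ for which $F_t(\alpha,w)$ and $F_t(\beta,w)$ are finite.

(a) Let $\chi$ be the affine function that agrees with $F_t(\cdot,w)$ at $\alpha$ and $\beta$. Put $\rho(z)=F_t(z,w)-\chi(z)$.

(b) For $i=0,\dots,\lfloor\log_2M\rfloor$, put
$$Z_i=\{z<\beta:\ 2^i\le z-\alpha<2^{i+1}\},\qquad \rho_i(z)=\rho(z)+\frac{2\Lambda}{2^i}(z-\alpha).$$

(c) For each $i$ and each $k=1,\dots,\lceil5\Lambda/\delta\rceil$, select the largest $z\in Z_i$ with $\rho_i(z)\le k\delta$, if there is one.

Problem (SEL) is (P) with the added constraints $y_t\in S_t(w_t)$. Its value is the minimum of $F_T(y,w)$ over $w$ and $y\in S_T(w)$.

**Proposition 4.1:** Under (A1) and (A2), with $\Lambda>0$, we have $v_{SEL}-v_P\le T\delta$.

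**Proof:** Let
$$\Phi_t=\min\{F_t(y,w)+V_t(y,w):\ 0\le w\le n,\ y\in S_t(w)\}.$$
Then $\Phi_0=v_P$ and $\Phi_T=v_{SEL}$. It suffices to show that $\Phi_t\le\Phi_{t-1}+\delta$ whenever $\Phi_{t-1}$ is finite.

By (3.1) and (4.1), $\Phi_{t-1}$ is the minimum of $F_t(y,w)+V_t(y,w)$ over all integers $y$ and all states $w$. Let $(y,w)$ attain it. If $y\in\mathcal G_t$, there is nothing to prove. Otherwise $y$ is interior to a $t$-interval $[\alpha,\beta]$.

The value $F_t(y,w)$ is the cost of a feasible plan for periods $1,\dots,t$, and recursion (4.1) admits every grid plan. Proposition 3.1 therefore shows that $F_t(\alpha,w)$ and $F_t(\beta,w)$ are finite and that

$$\rho(y)\ge-\Lambda.\tag{4.2}$$

Take $\sigma$ from Proposition 3.2, and let $\mu$ be $\sigma$ plus the slope of $\chi$. For every $z\in[\alpha,\beta]$ with $F_t(z,w)$ finite,

$$0\le F_t(z,w)+V_t(z,w)-\Phi_{t-1}\le\rho(z)-\rho(y)+\mu(z-y)+\Lambda\mathbf 1\{z<y\}.\tag{4.3}$$

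Since $\rho$ vanishes at $\beta$ and $\alpha$, these two choices of $z$ give

$$\rho(y)\le\mu(\beta-y),\qquad \rho(y)\le\Lambda-\mu(y-\alpha).$$

It follows that $\rho(y)\le\Lambda$, from the first inequality if $\mu\le0$ and from the second if $\mu>0$. The second inequality and (4.2) also give $\mu(y-\alpha)\le2\Lambda$. Choosing $i$ with $y\in Z_i$, we obtain

$$\mu\le2\Lambda/2^i,\qquad \Lambda\le\rho_i(y)\le5\Lambda .$$

The value $k=\lceil\rho_i(y)/\delta\rceil$ is thus among those used in (c). The level $z$ selected for it satisfies $z\ge y$ and $\rho_i(z)\le\rho_i(y)+\delta$. Because $z\ge y$, the last term of (4.3) vanishes, and

$$\Phi_t-\Phi_{t-1}\le\rho(z)-\rho(y)+\frac{2\Lambda}{2^i}(z-y)=\rho_i(z)-\rho_i(y)\le\delta .\qquad∎$$

The slope $\sigma$ appears only in the proof, and the algorithm never computes it. The next proposition limits how far (1.2) can be strengthened. Its reductions are of the usual type for this problem [6].

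**Proposition 4.2:** Let $m=n=1$ and $h_t=0$, and let the $p_t$ be non-decreasing and piecewise linear. Unless P = NP, none of the following can be guaranteed:

(i) error $\varepsilon\Lambda$, in time polynomial in the input size and $\log(1/\varepsilon)$;

(ii) error at most a multiple of the production cost $\sum_tp_t(X_t^*)$ of an optimal plan, in polynomial time;

(iii) error $\varepsilon\sum_t\max_x|p_t(x)-a_t(x)|$, for given linear functions $a_t$, in time polynomial in the input size and $1/\varepsilon$.

**Proof:** Given positive integers $k_1,\dots,k_T$ and $\Theta\le\sum_tk_t$, it is NP-complete to decide whether some of the $k_t$ sum to $\Theta$ [7]. Take $K=\max_tk_t$, $\ell_t=0$, $u_t=\infty$ and $d_T=\Theta$, with no other demand.

For (i) and (ii), charge a set-up cost $k_t$ in period $t$, and let $p_t(x)=(\Theta+1)\mathbf 1\{x>k_t\}$. For (iii), charge no set-up costs, and let $p_t(x)=x+\mathbf 1\{x\notin\{0,k_t\}\}$ and $a_t(x)=x$.

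In both constructions every plan has an integer cost of at least $\Theta$, and $v_P=\Theta$ exactly when the subset exists. An error below one therefore decides the question. In (i) use $\varepsilon=1/(2T(\Theta+1))$, and in (iii) use $\varepsilon=1/(2T)$. In (ii), if the subset exists, every optimal plan has zero production cost, so the permitted error is zero. ∎

## 5. Algorithms to Solve the Approximation Problems

We use the following rounding. If $b$ is monotone on an interval, with least value $b_0$ and greatest value $b_1$, put

$$\tilde b=\min\{b_1,\ b_0+\delta\lceil(b-b_0)/\delta\rceil\}.\tag{5.1}$$

This function is monotone, agrees with $b$ at both endpoints, and satisfies $b\le\tilde b\le b+\delta$. It has at most $(b_1-b_0)/\delta+2$ steps, each of which can be located by bisection.

### The General Case

**Proposition 5.1:** Assume (A1) and (A2), and let $0<\varepsilon\le1$. A feasible plan with $v(X)-v_P\le\varepsilon\Lambda$ can be computed with $O(n^2N^2T^3\varepsilon^{-3}\log^3M)$ calculations.

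**Proof:** We have $|\mathcal B_t|\le N\le3M+1$, so the grids can be built and sorted with $O(TN^2\log M)$ calculations. If $\Lambda=0$, run (4.1) with $S_t(w)=\mathcal G_t$ for $t\ge1$ and apply Corollary 3.1.

Otherwise put $E=T/\varepsilon$ and $\delta=\Lambda/(2E)$. Apply (5.1) to the non-decreasing part of $p_t$ on every cell, and solve (SEL) for the rounded costs. Rounding preserves the rises, lowers no cost, and adds at most $T\delta$ to the cost of a plan. By Proposition 4.1, the total error is at most $2T\delta=\varepsilon\Lambda$.

Each set $S_t(w)$ has $O(NE\log M)$ elements. Evaluating (4.1) directly at these levels fits within the stated bound. In each period the grid points are evaluated first, which determines the functions $\chi$. It remains to carry out (c).

Fix $t$, $w$ and a predecessor $(y',w')$. The rounded $p_t$ is concave on each of $O(N(1+\Delta_t/\delta))$ intervals covering $\mathcal X_t(w)$. Shift these intervals by $y'$ and intersect them with the $O(N\log M)$ disjoint sets $Z_i$ of all the $t$-intervals. This gives $O(N\log M+N\Delta_t/\delta)$ intervals. On each of them the function

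$$z\mapsto F_{t-1}(y',w')+e_t(w',w)+p_t(z-y')+g_t(z)-\chi(z)+\frac{2\Lambda}{2^i}(z-\alpha)$$

is concave. If its value at the right endpoint exceeds $k\delta$, the points where it is at most $k\delta$ form an initial segment, possibly empty. The largest such point can therefore be found by bisection. The level required in (c) is the largest answer over all predecessors and all intervals inside $Z_i$.

There are $O(n)$ states, $O(nNE\log M)$ predecessors and $O(E)$ thresholds. The total work is

$$O\Big(n^2NE^2\log^2M\sum_{t=1}^T\big(N\log M+N\Delta_t/\delta\big)\Big)=O(n^2N^2E^3\log^3M),$$

because $\sum_t\Delta_t/\delta=2E$. The plan is recovered from the minimizing predecessors. ∎

**Corollary 5.1:** In the setting of [1], with arbitrary inventory limits, a feasible plan with
$$v(X)-v_P\le\varepsilon\sum_{t=1}^T(H_t+P_t)$$
can be computed in time polynomial in $m,n,T,1/\varepsilon$ and $\log K$.

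**Proof:** The inventories in the domain of $g_t$ meet $O(mT)$ intervals $[jK,(j+1)K]$, and $h_t$ is monotone on each. Wherever $h_t$ is not constant on such an interval, apply (5.1) with $\delta$ equal to $\varepsilon$ times its variation there. This adds at most $\varepsilon\sum_tH_t$ to the cost of any plan.

A step function on the integers satisfies (A2) once both ends of each jump are listed. Hence $|\mathcal I|=O(mT^2/\varepsilon)$. Apply Proposition 5.1 with $a=0$, so that $\Lambda=\sum_tP_t$. ∎

The error can also be made independent of the horizon and of the cells that an optimal plan does not use.

**Corollary 5.2:** Assume (A1) and (A2). Let $X^*$ be optimal. Let $\Delta^*$ be the largest rise, over all $t$, of a cell of period $t$ that has $X_t^*$ in its interior, with $\Delta^*=0$ if there is none. Error $\varepsilon\Delta^*$ can be attained, without knowing $X^*$, in time polynomial in $n,N,T,1/\varepsilon$ and $\log M$.

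**Proof:** Let $\theta$ range over zero and the at most $NT$ rises. On each cell with rise greater than $\theta$, replace $b$ by its greatest value everywhere except at the left endpoint. The production cost is then concave on that cell, so the new instance has $\Lambda\le T\theta$.

No cost has decreased, and for $\theta=\Delta^*$ the cost of $X^*$ is unchanged. Apply Proposition 5.1 with $\varepsilon/T$ for every $\theta$, and keep the best plan. ∎

The next corollary shows that (1.2) contains the existence of relative schemes such as those of [4] and [16]. We make no claim to a better running time for them.

**Corollary 5.3:** Let $n=1$, $\mathcal X_t(0)=\{0\}$ and $\mathcal X_t(1)=[0,C_t]$, with arbitrary capacities. Suppose that all costs are integers in $[0,U]$, each $p_t$ is non-decreasing, and each $h_t$ is concave or monotone on each of a list of intervals partitioning its domain. Then (P) has a fully polynomial approximation scheme.

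**Proof:** On the monotone pieces, round the positive values of $h_t$ up to powers of $1+\varepsilon$. Then (A2) holds with polynomially many breakpoints. The new optimum $v'$ is at most $(1+\varepsilon)v_P$, and every nonzero cost is at least one.

Let $\theta$ range over the powers of two from $1$ to $12T(U+1)$. Raise all capacities to $C=\max_tC_t$, and take $\mathcal B_t=\{0,C\}$. Use the production cost $\min\{p_t,3\theta\}$ up to $C_t$, and $3\theta$ above it. Then $\Lambda\le3\theta T$ and $N\le(2T+1)|\mathcal I|$. Apply Proposition 5.1 with $\varepsilon/(6T)$.

For the least $\theta\ge v'$, the resulting plan has modified cost at most $v'+\varepsilon\theta/2<3\theta$. It never pays $3\theta$, so it respects the original capacities and pays the original production costs. If $v'\ge1$, then $\theta<2v'$ and the plan costs at most $(1+\varepsilon)^2v_P$. If $v'=0$, its cost is below one and hence zero. Return the best feasible plan found. ∎

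### Linear Holding Costs

The preceding algorithm is much slower than the one for (RPP). With linear holding costs we can return to the order $T^2$ by passing over whole blocks of periods in which no shortage can occur. The block costs are merged along a balanced tree, a device familiar from knapsack approximation [3].

**Proposition 5.2:** Assume that $C_t=m_tK$, $f$ has the form (F4), $p_t$ is non-decreasing, $h_t(I)=h_tI$ with $h_t\ge0$, and $u_t=\infty$. For $0<\varepsilon\le1$, a feasible plan with
$$v(X)-v_P\le\varepsilon\sum_{t=1}^T(Kh_t+P_t)$$
can be computed with $\tilde O(m^2n^3T^2/\varepsilon^2)$ calculations.

**Proof:** Dropping a constant, we charge $h_ty_t$ for inventory in period $t$. Put $L_0=0$ and $L_t=\max\{L_{t-1},D_t+\ell_t\}$. The inventory constraints are equivalent to $y_t\ge L_t$, and feasibility gives $L_T\le mTK$. For a block of periods $J=(s,t]$, put

$$h(J)=\sum_{\tau\in J}h_\tau,\qquad \lambda(J)=\sum_{\tau\in J}(Kh_\tau+P_\tau),\qquad \Gamma=\lambda((0,T]).$$

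*Value functions.* Let $\Psi_t(y,w)$ be the least cost of a feasible plan for periods $1,\dots,t$ that ends in state $w$ at a level of at least $y$. Let $\kappa_J(z,w,w')$ be the least cost of a plan for $J$ that starts at level $0$ in state $w$ and ends in state $w'$ at a level of at least $z$, ignoring the bounds $L_\tau$. Both functions are non-decreasing in their first argument.

Truncating all levels at a common value raises no cost and leaves the machine states admissible. For $y\ge L_t$ and $z\ge0$, these minima are therefore attained at exactly the levels $y$ and $z$. If $J$ consists of $J_1$ followed by $J_2$, concatenation gives, for $z_1,z_2\ge0$,

$$\kappa_J(z_1+z_2,w,w'')\le\kappa_{J_1}(z_1,w,w')+h(J_2)z_1+\kappa_{J_2}(z_2,w',w'').\tag{5.2}$$

Similarly, if $J=(s,t]$, $y\ge L_{t-1}$, $z\ge0$ and $y+z\ge L_t$, then

$$\Psi_t(y+z,w')\le\Psi_s(y,w)+h(J)y+\kappa_J(z,w,w').\tag{5.3}$$

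As in [1], round every level of a plan up to a multiple of $K$. Each production quantity stays between its own downward and upward roundings. The machine states remain admissible, and the cost of period $\tau$ grows by at most $Kh_\tau+P_\tau$. Call $((j-1)K,jK]$ a *segment*. It follows that, over a segment, $\Psi_t$ increases by at most $\Gamma$ and $\kappa_J$ by at most $\lambda(J)$.

*Thinning.* Let $\varphi$ be one of these functions, with its states fixed, and let $R$ be the corresponding bound. A *label* for $\varphi$ is a pair $(y,c)$ with $\varphi(y)\le c$. For a list $\mathcal L$ of labels, put
$$\mathcal L(y)=\min\{c:(y',c)\in\mathcal L,\ y'\ge y\}.$$

To *thin* $\mathcal L$ on an integer interval $\Omega$ with a positive integer parameter $r$, consider each nonempty intersection of $\Omega$ with a segment. Let $\underline y$ be its least point, and skip it if $\mathcal L(\underline y)=\infty$. On this set, $\min\{\mathcal L(y),\mathcal L(\underline y)+R\}$ is a non-decreasing upper bound on $\varphi$ that varies by at most $R$. Cut the set into $O(r)$ intervals of diameter at most $K/r$ on which this bound varies by at most $R/r$. Keep the right endpoints, together with their bounds, as the new labels.

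There are $O(r)$ new labels per segment. For every $y\in\Omega$ with $\mathcal L(y)<\infty$, some new label $(y',c)$ satisfies

$$y'\in\Omega,\qquad y\le y'\le y+K/r,\qquad c\le\mathcal L(y)+R/r.\tag{5.4}$$

*The algorithm.* Halve $(0,T]$ repeatedly to obtain a binary tree of blocks of height $\eta=\lceil\log_2T\rceil$. Put $q=\lceil(2\eta+3)/\varepsilon\rceil$.

Step 1. Working upward, construct a list for every $\kappa_J(\cdot,w,w')$. For a single period the function is known, and we use it in place of $\mathcal L(\cdot)$, locating the cuts by bisection. For a longer block, combine the labels of its children in all ways allowed by (5.2). In both cases, thin on $[0,m|J|K]$ with $r=q$.

Step 2. Start with the label $(0,0)$ for $\Psi_0(\cdot,w_0)$. For $s=0,\dots,T-1$, take each state $w$ and each non-root block $J=(s,t]$, with parent $J^+=(s^+,t^+]$. Thin a copy of the list for $\Psi_s(\cdot,w)$ on

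$$\Omega_J=[L_{t-1},\ L_{t^+}+m|J^+|K],\qquad\text{with } r=\lceil qT/|J|\rceil .$$

Combine the result with the labels for $\kappa_J$ by (5.3). Add the combinations whose level is at least $L_t$ to the lists for $\Psi_t$.

Step 3. Take the cheapest label for $\Psi_T$. Recover a feasible plan of no greater cost by performing the concatenations, roundings and truncations that justify it.

*Error.* Let $J$ have height $j$. We claim that every plan for $J$ with output $z$ and cost $c$ is matched by a label $(z',c')$, with the same initial and final states, such that

$$z\le z'\le z+K/q,\qquad c'\le c+(2j+1)\lambda(J)/q.\tag{5.5}$$

For $j=0$ this is (5.4). For $j>0$, the children contribute an error of at most $(2j-1)\lambda(J)/q$. The middle term of (5.2) adds at most $h(J_2)K/q\le\lambda(J)/q$. Thinning adds at most $\lambda(J)/q$ and restores the bound on $z'$. This proves the claim.

Let $y^*$ be the levels of an optimal plan. Starting from the children of the root, split every block $(s,t]$ with $y^*_s<L_{t-1}$. A single period is never split, so the process ends with a partition of the horizon. Each block $J=(s,t]$ of this partition satisfies $y_s^*\ge L_{t-1}$, and its parent satisfies $y^*_{s^+}\le L_{t^+}$. Hence $y_s^*\in\Omega_J$.

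Follow the optimal machine states along the partition. Suppose the list at time $s$ has a label of level at least $y_s^*$. By (5.4) and (5.5), Step 2 creates a label at time $t$ of level at least $y_t^*$. Its excess over the cost of the optimal plan so far grows by at most

$$\frac{\Gamma|J|}{qT}+\frac{Kh(J)}q+\frac{(2\eta+1)\lambda(J)}q .$$

The sum over the partition is at most $(2\eta+3)\Gamma/q\le\varepsilon\Gamma$.

*Calculations.* Step 1 forms $O(n^3m^2|J|^2q^2)$ combinations for block $J$, and $\sum_J|J|^2=O(T^2)$.

In Step 2, $\Omega_J$ meets $O((L_{t^+}-L_{s^+})/K+m|J^+|)$ segments. Over the blocks at one depth these numbers sum to $O(mT)$. Each segment supplies $O(nqT/|J|)$ labels, and each label is combined with $O(nm|J|q)$ others. Step 2 therefore forms $O(m^2n^2T^2q^2)$ combinations per depth.

Sorting and thinning add only logarithmic factors. Step 3 performs $O(T)$ operations on plans of length at most $T$. ∎

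## 6. Conclusions

Bitran and Matsuo showed that the error of an approximation to (P) need not grow with the set-up costs. Under (A1) and (A2), it need not grow with the inventory costs or the concave parts of the production costs either. When the grid has polynomial size, the remaining error can be reduced by any factor $\varepsilon$ in fully polynomial time. The same guarantee gives exact solutions for piecewise concave costs, an $\varepsilon$-multiple of the bound (1.1), and a relative approximation scheme for monotone costs.

The general algorithm has a running time of high degree. We have recovered the order $T^2$ of (RPP), up to logarithmic factors, only for linear holding costs and unlimited storage. Whether this is possible for arbitrary monotone inventory costs remains open.
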